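# LIMITS OF INFORMATION CRITERIA FOR CENSORED QUANTILE REGRESSION

Claude

*Autonomous unpublished manuscript*

Censored quantile regression (CQR) models the conditional quantiles of a survival time up to a level $\tau_U<1$. We ask whether such a model can be selected by an information criterion, meaning any rule that scores each candidate from the responses and that candidate's own covariates. For every $\gamma\in(0,1)$ and all large $n$, we construct a problem with at most $n^\gamma$ binary covariates, smooth hazards and covariate-dependent censoring. One candidate in a given list is exactly correct, and the others, all of the same size, misspecify the quantiles by at least $n^{-\gamma}$. Every information criterion has worst-case probability at most $\exp(-n^{\gamma/6})$ of selecting the correct one. Different candidates are nearly collinear in this example, but that alone is no obstacle: over the same class, error $O(n^{-(1-\gamma)/2})$ is attained by a rule that consults the omitted covariates, and by an information criterion when censoring is independent of the covariates. We also show that the deviance-based selector of Zheng, Peng and He (2018), with one tuning parameter and average or uniform weights, is inconsistent in uncensored one-way layouts whenever its search range includes a proper submodel of the true model.

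*Key words and phrases.* Censored quantile regression, information criterion, model selection, lower bound.

**1. Introduction.** Survival studies often record more covariates than a final model can use. The customary way to decide among them is to fit several models, give each a score such as BIC or a cross-validated loss, and keep the model with the best score.

Censored quantile regression [Portnoy (2003), Peng and Huang (2008)] is attractive for such data because it assumes little. Censoring may depend on the covariates in an unknown way, and quantiles above a level $\tau_U$ need not be modeled. Zheng, Peng and He (2018) extended CQR to high dimensions and proved selection consistency for suitably chosen tuning parameters. He et al. (2022) removed an exponential dependence on the sparsity from the error bound by smoothing, and Fei et al. (2023) developed inference. For a data-driven choice of model, Zheng, Peng and He (2018) proposed a generalized information criterion (GIC) based on deviance residuals and left its analysis open. Its counterpart for complete data, based on the check loss, is consistent [Zheng, Peng and He (2015)].

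Earlier work on scoring censored outcomes concerns particular scores. Rindt et al. (2022) showed that several common scores are improper, whereas the censored log-likelihood of a full predictive distribution is proper. Yanagisawa (2023) showed that Portnoy's loss is proper when its unknown weights are supplied correctly. Keleş, van der Laan and Dudoit (2004) and Jonkers et al. (2026) adjust the loss with a censoring model shared by all candidates. These results leave open whether some other score would allow CQR models to be compared in the customary way. We know of no earlier lower bound that covers all scores.

In this paper we give such a bound. The score may be any function of the data restricted to the candidate model, with no additivity, continuity or invariance. We show that no such score guarantees an approximation error below $n^{-\gamma}$ when the covariate vector may take $n^\gamma$ values, however small $\gamma$ is. This holds even for two candidates, one of which is exactly correct. With a longer list, the correct candidate almost never wins. In contrast, a rule that looks at the omitted covariates attains $O(n^{-(1-\gamma)/2})$. The lower bound uses a growing number of covariates and a design without a restricted eigenvalue condition across candidates. Our upper bounds hold in the same class. A separate example, with fixed sparsity and a well-conditioned design, shows that the deviance-based GIC itself is not selection consistent.

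The lower bound has two steps. We first construct two factors whose joint laws with the response agree up to an arbitrarily high power of the signal strength, although only one of them determines the quantiles. This step uses both of the freedoms that CQR allows. Agreement of laws is not enough, because the scores are compared on the same sample. The second step handles this dependence by a cyclic coupling and a rank argument from zero-error information theory [Haemers (1979), Blokhuis (1993), Alon (1998)].

Section 2 defines the selection problem, and Section 3 gives the construction. The results are stated in Section 4. All proofs are in the Appendices.

## 2. Preliminaries.

2.1. *Censored quantile regression.* Let the survival time $T$ and the censoring time $C$ be independent given $\mathbf Z\in\mathbb R^p$, whose first coordinate is 1. We work on the logarithmic scale, and observe $n$ independent copies of $(\mathbf Z,X,\Delta)$, where $X=\log(T\wedge C)$ and $\Delta=1\{T\le C\}$. Fix $0<\tau_0\le\tau_L<\tau_U<1$ and let $H(u)=-\log(1-u)$. Writing $q_{\mathbf z}$ for the conditional quantile function of $\log T$, the CQR model is

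$$q_{\mathbf Z}(\tau)=\mathbf Z^T\boldsymbol\beta_0(\tau),\qquad 0<\tau\le\tau_U. \tag{1}$$

A *candidate* is a set $S\subseteq\{1,\dots,p\}$ containing 1. It is *correct* if (1) holds with $\boldsymbol\beta_0$ supported in $S$. Its approximation error is

$$\operatorname{err}(S)=\int_{\tau_L}^{\tau_U}\inf_{\mathbf b}E\big[\,|\mathbf Z_S^T\mathbf b-q_{\mathbf Z}(\tau)|\wedge1\big]\,d\tau .$$

No estimator confined to $S$ has integrated absolute prediction error below $\operatorname{err}(S)$.

2.2. *Information criteria.* Let $\mathcal M$ be a given list of candidates, and let $D_S=(\mathbf Z_{i,S},X_i,\Delta_i)_{i\le n}$.

DEFINITION 2.1. An *information criterion* is a family of measurable real functions $\{\Phi_S:S\in\mathcal M\}$. It selects the $\hat S\in\mathcal M$ that minimizes $\Phi_S(D_S)$, with ties broken by an ordering of $\mathcal M$. The functions and the ordering may depend on $n$ and on a common random seed independent of the data.

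The definition covers AIC, BIC, marginal likelihoods with prior weights, and cross-validation with any loss, when these are computed within each candidate. It also covers any GIC evaluated after refitting. The score may involve an estimate of the censoring distribution given $\mathbf Z_S$. The only restriction is that it does not read the omitted covariates.

2.3. *The deviance-based selector.* We recall the procedure of Zheng, Peng and He (2018) for $\tau_L=\tau_0$, so that there is one tuning parameter $\lambda$. We take finite weights $\omega_j\ge0$ that do not depend on $\tau$, as with their average and uniform weights. The estimator $\hat{\boldsymbol\beta}$ is a right-continuous step function on a grid $\tau_0<\tau_1<\cdots$ ending at $\tau_U$. Its value at $\tau_l$ minimizes

$$\sum_{i=1}^n\Big\{\Delta_i\big(|X_i-\mathbf Z_i^T\mathbf b|+\mathbf Z_i^T\mathbf b\big)-2A_i(\tau_l)\mathbf Z_i^T\mathbf b\Big\}+\lambda\sum_{j\ge2}\omega_j|b_j|, \tag{2}$$

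where $A_i(\tau)=\tau_0+\int_{\tau_0}^\tau1\{X_i\ge\mathbf Z_i^T\hat{\boldsymbol\beta}(u)\}\,dH(u)$. The martingale residual is $\hat M_i(\tau)=\Delta_i1\{X_i\le\mathbf Z_i^T\hat{\boldsymbol\beta}(\tau)\}-A_i(\tau)$. With deviance residuals in their standard form [Therneau, Grambsch and Fleming (1990)], the selector minimizes

$$\mathrm{GIC}(\lambda)=\int_{\tau_0}^{\tau_U}\log\hat r(\tau;\lambda)\,d\tau+\phi_n|\hat S(\lambda)|,\qquad
\hat r=\frac1n\sum_{i=1}^n\big[-2\{\hat M_i+\Delta_i\log(\Delta_i-\hat M_i)\}\big]^{1/2}.$$

Here $\hat S(\lambda)$ is the set of nonintercept covariates whose estimated coefficient is not identically zero.

## 3. Proposed construction.

Each subject will belong to an edge of a directed graph. One factor records the head of the edge, and another records its tail. The quantiles in (1) will depend on the head alone. If the subjects with each value of $(X,\Delta)$ are distributed over the edges as a flow without sources or sinks, then the two factors have the same joint law with the response. We arrange this up to a very small remainder.

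3.1. *Hazards.* Fix $H(\tau_L)<t_1<t_2<t_U:=H(\tau_U)$. Let $\nu_0$ be a smooth nondecreasing function equal to 0 on $[0,t_1]$ and to 1 on $[t_2,\infty)$. It will be the baseline censoring hazard.

Fix an integer $k\ge2$. For $j=1,\dots,k$ in turn, choose a closed interval $I_j\subset(t_2,t_U)$ to the right of the previous ones. Inside it choose smooth functions $\psi_{j1},\psi_{j2}$ with disjoint supports and a common integral $\mu_j>0$, such that

$$0\le\psi_{ja}\le\tfrac14,\quad|\psi_{ja}'|\le\tfrac12,\quad \max I_j+\mu_j<t_U,\quad \min I_j+\mu_{j-1}/2>t_U\ \ (j\ge2). \tag{3}$$

The last requirement is met by placing $I_j$ close to $t_U$, and the others by scaling down $\psi_{ja}$. To each point $\mathbf u=(u_{ja})\in[-1,1]^{2k}$ attach the hazard

$$\alpha_{\mathbf u}(t)=1+\sum_{j,a}u_{ja}\psi_{ja}(t),\qquad t\ge0.$$

Let $\mathbf d_{ja}$ be the coordinate vectors. Choose a smooth $\theta_1:[0,\infty)\to[0,1]$, compactly supported in $(t_2,t_U)$, that equals 0 on the support of each $\psi_{j1}$ and 1 on the support of each $\psi_{j2}$. With $\theta_2=1-\theta_1$,

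$$\theta_a\psi_{ja}\equiv0\qquad\text{for all }j,a. \tag{4}$$

Finally, fix $B\ge16$ so large that, whenever $|\zeta|\le8/B$, the first and second derivatives of $\log(1+\zeta\theta_a)$ are bounded in absolute value by $1/4$ and $1/2$, respectively. None of these choices depends on $n$.

3.2. *The graph.* Let $m\ge10B$ be even, and put $\epsilon_j=(B/m)^{k-j}$ and $N=5^km$.

A *star of level $j$* with center $\mathbf c$ has four arms. The arm $(a,\pm)$ consists of the points $\mathbf c\pm(x/m)\mathbf d_{ja}$, $x=0,\dots,m$. It has an edge from position $x$ to $x+1$ for $0\le x<m$, and an edge from $x$ to $x-1$ for $0<x<m$. Both have base weight $\epsilon_j(m-x)$. The five *ports* of the star are its center, with charge $\kappa=-4$, and its four tips, each with charge $\kappa=1$. Summing over the ports,

$$\sum_{\mathbf u}\kappa_{\mathbf u}=0,\qquad\sum_{\mathbf u}\kappa_{\mathbf u}\mathbf u=\mathbf 0. \tag{5}$$

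Start with one star of level $k$ centered at $\mathbf 0$. For $j=k,\dots,2$, apply the following steps to each star of level $j$.

(a) Attach a star of level $j-1$ centered at each port $\mathbf u$.

(b) For $a=1,2$, add $\epsilon_j\kappa_{\mathbf u}\theta_a(t)$ to the weight of each edge $x\to x+1$, $0\le x<m/2$, on the arm $(a,+)$ of the star attached at $\mathbf u$.

(c) For each $a$, put the five midpoints $\mathbf u+\mathbf d_{j-1,a}/2$ into one *class*.

Every other point forms a class by itself. There are $(5^k-1)/4$ stars, hence at most $N$ classes and $2N$ arm edges. Each arm edge carries the hazard of the point at its head.

At each class add a loop of weight $L=40Nm^2$, carrying the hazard of one member of the class. Arm edges and loops are called *ordinary*. For use in the proofs, each star of level 1 also receives four *auxiliary* edges, one from each tip to the center. An auxiliary edge has weight $\epsilon_1$ and carries the hazard of its tip. We write $w_e(t)$ and $\alpha_e(t)$ for the weight and hazard of an edge $e$.

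The mechanism is as follows. A star of level $j$ moves mass of order $\epsilon_j$ from its center to its tips. Step (b) carries this imbalance to points whose $\tau_U$th quantile precedes $I_j$. Model (1) cannot distinguish these points, so step (c) may merge them, and the imbalance cancels. The stars that do the carrying create an imbalance of their own, but it is smaller by the factor $B/m$.

3.3. *Distributions and candidates.* Let $R\ge1$. Draw a stratum $J$ uniformly from $\{1,\dots,R\}$ and, independently, an ordinary edge $e$ with probability proportional to $w_e(0)$. Given these, let $\log T$ and $\log C$ be independent on $[0,\infty)$, with hazards $\alpha_e$ and

$$\nu_e=\nu_0+1-\alpha_e-(\log w_e)'. \tag{6}$$

For $\sigma\in\{0,1\}^R$, record two factors $V^0,V^1$ by letting $V^{\sigma_J}$ be the class of the head of $e$ and $V^{1-\sigma_J}$ the class of its tail. Call the resulting law $P_\sigma$. Define $\tilde P_\sigma$ in the same way, but with the auxiliary edges included.

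The vector $\mathbf Z$ consists of the intercept, the indicators $1\{J=r\}$ for $r\ge2$, and the indicators $1\{J=r,V^b=v\}$ for all $r$, $b\in\{0,1\}$ and all classes $v$ except a reference class. The candidate $S_\sigma$ keeps the intercept, the stratum indicators, and the indicators with $b=\sigma_r$. Thus each candidate chooses one of the two factors in each stratum, and all candidates have the same size.

## 4. Theoretical studies.

4.1. *Regularity conditions.* Let $\mathcal P(K)$ be the class of laws satisfying the following conditions.

(A1) (*Design*) The vector $\mathbf Z$ has binary coordinates and takes at most $K$ values, and model (1) holds.

(A2) (*Hazards*) Given $\mathbf Z=\mathbf z$, the variables $\log T$ and $\log C$ are independent and nonnegative, with smooth hazards $\alpha_{\mathbf z}$ and $\nu_{\mathbf z}$ satisfying

$$|\alpha_{\mathbf z}-1|\le\nu_0/2,\qquad|\nu_{\mathbf z}-\nu_0|\le\nu_0/2,\qquad|\alpha_{\mathbf z}'|\le1,\qquad|\nu_{\mathbf z}'-\nu_0'|\le1.$$

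Under (A2) there is no censoring below the $\tau_L$th quantile. Over the modeled range from $\tau_0$ to $\tau_U$, the densities of $X$ and of the uncensored observations are Lipschitz and bounded away from zero. Hence Assumption 3.1 and Conditions (C1), (C2) and (C4) of Zheng, Peng and He (2018) hold, with constants that do not depend on $K$.

4.2. *A lower bound for all information criteria.* Propositions A.1 and A.2 in Appendix A collect the properties of the construction. They lead to our main result.

THEOREM 4.1. *Let $0<\gamma<1$. The following statements hold for all sufficiently large $n$.*

(a) *There are a dimension $p\le n^\gamma$, a list $\mathcal M$ of candidates of equal size, and laws $P_S\in\mathcal P(n^\gamma)$, $S\in\mathcal M$, with the following properties. Under $P_S$, the candidate $S$ is correct and $\operatorname{err}(S')\ge n^{-\gamma}$ for every other $S'\in\mathcal M$. Every information criterion satisfies*

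$$\frac1{|\mathcal M|}\sum_{S\in\mathcal M}P_S(\hat S=S)\le\exp(-n^{\gamma/6}).$$

(b) *There are a list of two candidates of equal size and two laws in $\mathcal P(n^\gamma)$, each making one candidate correct, such that every information criterion has $E\operatorname{err}(\hat S)\ge n^{-\gamma}$ under at least one of the two laws.*

*In both parts, each candidate is the saturated model for a factor whose levels all have probability at least $n^{-\gamma}$.*

Because the candidates have equal size, adjusting a complexity penalty cannot help. Nor is the failure caused by small groups, since every group in every candidate has expected size at least $n^{1-\gamma}$.

The scope of the theorem is limited in two ways. First, the example does not satisfy the fixed sparsity condition (C3) or the restricted eigenvalue condition (C5) of Zheng, Peng and He (2018), because the number of classes grows and the two factors rarely differ. We do not know whether a similar bound holds under those conditions. Second, the theorem concerns selection from a given list. A penalized fit reads all covariates, so tuning along a penalized path falls outside Definition 2.1. We consider that problem in Section 4.4.

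4.3. *Attainable rates.* The next theorem shows that the selection problem itself is easy, and that the design alone does not defeat information criteria.

THEOREM 4.2. *There is a constant $C$, depending only on $\tau_U$, such that the following statements hold for every list $\mathcal M$.*

(a) *There is a selector using all covariates such that $E\operatorname{err}(\hat S)\le C\sqrt{K/n}$ for every law in $\mathcal P(K)$ under which $\mathcal M$ contains a correct candidate.*

(b) *There is an information criterion satisfying the same bound for every such law under which $\nu_{\mathbf z}$ does not depend on $\mathbf z$.*

Both rules minimize an estimated check loss. The first uses Kaplan–Meier estimators within the cells of $\mathbf Z$. The second uses inverse probability weights, as in Keleş, van der Laan and Dudoit (2004). Markov's inequality gives the following consequence.

COROLLARY 4.1. *If $\gamma<1/3$, then in the example of Theorem 4.1(a) the selector of Theorem 4.2(a) finds the correct candidate with probability at least $1-Cn^{-(1-3\gamma)/2}$ under every $P_S$.*

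As $\gamma$ decreases, the attainable error thus approaches $n^{-1/2}$, while the best exponent that an information criterion can guarantee approaches zero.

4.4. *The choice of tuning parameter.* The selector of Section 2.3 fails for a simpler reason, which is already present at fixed signal strength.

THEOREM 4.3. *Suppose that there is no censoring and that $T$ has a continuous distribution. Let the set $S^*$ of relevant nonintercept covariates consist of the indicators of levels $2,\dots,g$ of a factor with a fixed number $g\ge2$ of levels. In the setting of Section 2.3, assume that the mesh of the grid tends to zero and that $n\phi_n\to\infty$. Then for all sufficiently large $n$, with probability one, any two fits with $\hat S(\lambda')\subsetneq\hat S(\lambda)\subseteq S^*$ satisfy*

$$\mathrm{GIC}(\lambda')<\mathrm{GIC}(\lambda).$$

*In particular, $S^*$ is not selected if the search range includes the intercept-only fit.*

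The theorem covers the choice $\phi_n=\log(\log n)\log p/n$ of Zheng, Peng and He (2018). It applies to a two-sample normal shift model with any nonzero shift and independent Rademacher noise covariates, which meets their regularity conditions. It does not conflict with their simulations, which use a bounded search range and other designs. The proof shows that the unpenalized intercept fixes the distribution of the residuals, whether or not the factor is in the model. A related weakness of Cox–Snell residuals was noted by Crowley and Storer (1983).

## APPENDIX A: PROPOSITIONS A.1 AND A.2

In Proposition A.1 and in the proof of Theorem 4.1, positive constants $c$ and $C$ may depend on the choices made in Section 3.1, but not on $m$, $R$ or $n$.

PROPOSITION A.1. *The law $P_\sigma$ belongs to $\mathcal P(3NR)$. Under $P_\sigma$, the candidate $S_\sigma$ is correct, and $\operatorname{err}(S_{\sigma'})\ge c/(Rm^3)$ for $\sigma'\ne\sigma$. Each group of each candidate has probability at least $1/(2NR)$.*

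Call a function on the edges *balanced* if, at every class, its sum over incoming edges equals its sum over outgoing edges.

PROPOSITION A.2. *Under $\tilde P_\sigma$, the conditional distribution of the edge given $(X,\Delta)$ is almost surely balanced. It gives each loop at least $N$ times the total mass of the edges that are not loops.*

## APPENDIX B: TECHNICAL PROOFS

PROOF OF PROPOSITION A.1. An edge modified in step (b) has base weight at least $\epsilon_{j-1}m/2=B\epsilon_j/2$ and is modified only once. Its weight is therefore the base weight times $1+\zeta\theta_a$, with $|\zeta|\le8/B\le1/2$. By the choice of $B$, every edge satisfies $|(\log w_e)'|\le1/4$ and $|(\log w_e)''|\le1/2$. Both $\alpha_e-1$ and $(\log w_e)'$ vanish outside $(t_2,t_U)$, and $\nu_0=1$ on that interval. Thus (3) and (6) give the bounds in (A2) for every edge, including the auxiliary ones.

The neighbors of a merged midpoint are unmerged interior points of its own arm. An ordinary edge is therefore determined by the classes of its endpoints. Hence $\mathbf Z$ determines $(J,e)$ and takes at most $3NR$ values, and (A2) holds.

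The five points merged in step (c) differ only in their coordinates of level $j$. Their coordinates of lower level are those of $\mathbf d_{j-1,a}/2$. Their hazards thus agree on $[0,\min I_j]$, and their cumulative hazard at $\min I_j$ is $\min I_j+\mu_{j-1}/2>H(\tau_U)$. So they have the same quantile function on $(0,\tau_U]$. The quantiles of an ordinary edge consequently depend only on the class of its head, and $S_\sigma$ is correct.

The base weights of a star of level $j$ sum to $4m^2\epsilon_j$, and there are $5^{k-j}$ such stars. Since $5B/m\le1/2$, at every time

$$\sum_{e\text{ not a loop}}w_e(t)\le\frac32\cdot4m^2\sum_{j=1}^k(5B/m)^{k-j}+4(5B/m)^{k-1}\le13m^2, \tag{7}$$

where the auxiliary edges are included. The total weight is thus at most $NL+13m^2\le41N^2m^2$. Each group of a candidate contains a loop, so its probability is at least $L/(41RN^2m^2)\ge1/(2NR)$.

Now let $\sigma'\ne\sigma$, and consider a stratum in which $S_{\sigma'}$ uses the tail. Take $\tau\le\tau_U$ with $H(\tau)>\max I_k+\mu_k$. By (3), these levels form a subinterval of $[\tau_L,\tau_U]$ of fixed positive length. A point $\mathbf u$ of the star of level $k$ has $\tau$th quantile $H(\tau)-\mu_k(u_{k1}+u_{k2})$. The quantile of an edge of this star leaving $\mathbf u$ therefore differs by $\mu_k/m$ from that of the loop at $\mathbf u$.

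The candidate $S_{\sigma'}$ assigns one fitted value to the loop at $\mathbf u$ and to all edges leaving $\mathbf u$, and the loop outweighs those edges together. By the triangle inequality for $|x-y|\wedge1$, their weighted loss is at least $(\mu_k/m)\wedge1$ times the weight of the level $k$ edges leaving $\mathbf u$. These weights sum over $\mathbf u$ to $4m^2$. Hence

$$\operatorname{err}(S_{\sigma'})\ge\frac cm\cdot\frac{4m^2}{41RN^2m^2},$$

which is the stated bound because $N=5^km$. □

PROOF OF PROPOSITION A.2. Fix $t$. We first show that $w$ and $w\alpha$ are balanced. Loops play no role in this. Consider the arm edges before any points are merged, and write $\operatorname{div}$ for inflow minus outflow at a point. Every arm edge entering $\mathbf u$ carries the hazard $\alpha_{\mathbf u}$, so

$$\operatorname{div}(w\alpha)(\mathbf u)=\alpha_{\mathbf u}\operatorname{div}w(\mathbf u)-\sum_{e\text{ leaving }\mathbf u}w_e(\alpha_e-\alpha_{\mathbf u}).$$

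The last sum vanishes. Indeed, the base weights leaving $\mathbf u$ come in equal pairs with opposite directions, and $\alpha_{\mathbf u}$ is affine in $\mathbf u$. The additions from step (b) contribute multiples of $\theta_a\psi_{j-1,a}$, which is zero by (4). Therefore

$$\operatorname{div}(w\alpha)(\mathbf u)=\alpha_{\mathbf u}\operatorname{div}w(\mathbf u). \tag{8}$$

At an interior position $x$ of an arm of level $j$, the base inflow is $\epsilon_j\{(m-x+1)+(m-x-1)\}$, which equals the base outflow. At a port $\mathbf u$, the base weights of the star have divergence $\epsilon_j\kappa_{\mathbf u}$. For $j\ge2$, step (b) cancels this divergence, since $\theta_1+\theta_2=1$, and creates divergence $\epsilon_j\kappa_{\mathbf u}\theta_a$ at $\mathbf u+\mathbf d_{j-1,a}/2$. By (5), (8) and affinity, the divergences of both $w$ and $w\alpha$ sum to zero over the five merged points.

It remains to treat the ports of the stars of level 1, where the divergences are $\epsilon_1\kappa_{\mathbf u}$ and $\epsilon_1\kappa_{\mathbf u}\alpha_{\mathbf u}$. The auxiliary edges cancel both at each tip. They also cancel both at the center, because the four tip hazards sum to four times the hazard of the center. Thus $w$ and $w\alpha$ are balanced for every $t$, and hence so is $w'$.

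Let $W=\sum_ew_e(0)$ and $y(t)=\exp\{-t-\int_0^t\nu_0\}$. By (6), the probability of drawing $e$ and observing $X>t$ is $y(t)w_e(t)/W$. The joint density of the edge and $(X,\Delta)$ is therefore

$$f_e(t,1)=\frac yW\,w_e\alpha_e,\qquad f_e(t,0)=\frac yW\,w_e\nu_e=\frac yW\{(1+\nu_0)w_e-w_e\alpha_e-w_e'\}.$$

Both functions are balanced. By the bounds in (A2), the event hazard of one edge is at most three times that of any other, and the same holds for the censoring hazards. The claim about loops follows from (7) and $L\ge3N\cdot13m^2$. □

PROOF OF THEOREM 4.1. We may condition on the random seed. We absorb the tie-breaking rule by regarding the score of $S$ as the pair formed by $\Phi_S(D_S)$ and the position of $S$ in the ordering, compared lexicographically.

*Step 1: a coupling.* Draw $(J_i,X_i,\Delta_i)$, $i\le n$, from their law under $\tilde P_\sigma$, which does not depend on $\sigma$. By Proposition A.2 and Lemma C.1, we can attach to each subject, independently, a sequence of classes $(v_{i,x})_{x\in\mathbb Z_N}$ with the following property. For every $x$, the pair $(v_{i,x+1},v_{i,x})$ has the conditional law of the tail and head given $(J_i,X_i,\Delta_i)$.

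For $\mathbf x\in\mathbb Z_N^R$, let $\bar{\mathbf x}\in\{0,1\}^R$ be its reduction modulo 2, which is well defined because $N$ is even. The data of a candidate are a function of the stratum, its chosen factor and the response. Let $\varphi(\mathbf x)$ be the score that the criterion gives to $S_{\bar{\mathbf x}}$ when these data are

$$\big(J_i,\ v_{i,x_{J_i}},\ X_i,\ \Delta_i\big)_{i\le n}.$$

Fix $\mathbf x$, and declare the head and tail of subject $i$ to be $v_{i,x_{J_i}}$ and $v_{i,x_{J_i}+1}$. This produces a sample from $\tilde P_{\bar{\mathbf x}}$. For $\mathbf y\in\{0,1\}^R$, the candidate that uses the tail in exactly the strata with $y_r=1$ has score $\varphi(\mathbf x+\mathbf y)$ on this sample. Thus $S_{\bar{\mathbf x}}$ is selected if and only if

$$\varphi(\mathbf x)<\varphi(\mathbf x+\mathbf y)\qquad\text{for all }\mathbf y\in\{0,1\}^R\setminus\{\mathbf 0\}. \tag{9}$$

By Lemma C.2, in every realization at most $(N-1)^R$ points satisfy (9). Each $\sigma$ is the reduction of equally many points. Taking expectations gives

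$$2^{-R}\sum_\sigma\tilde P_\sigma(\hat S=S_\sigma)\le(1-1/N)^R.$$

*Step 2: removal of the auxiliary edges.* Let $k=\lceil6/\gamma\rceil$, and let $m$ be the largest even integer not exceeding $n^{\gamma/6}$. For large $n$ we have $m\ge10B$ and $n\le(2m)^k$. The probability that some subject lies on an auxiliary edge is at most

$$\frac{4n(5B/m)^{k-1}}{L}\le\frac C{mN}\le\frac1{2N}.$$

Conditionally on the complementary event, the sample comes from $P_\sigma$. Hence

$$2^{-R}\sum_\sigma P_\sigma(\hat S=S_\sigma)\le\frac{(1-1/N)^R}{1-1/(2N)}. \tag{10}$$

*Step 3: the choice of $R$.* For (a), take $R=N^2$. The right side of (10) is at most $2e^{-N}\le\exp(-n^{\gamma/6})$. By Proposition A.1, every incorrect candidate has error at least $cm^{-5}\ge n^{-\gamma}$.

For (b), take $R=1$. By (10), under one of the two laws the incorrect candidate is selected with probability at least $1/(2N)$. The expected error is then at least $cm^{-4}\ge n^{-\gamma}$.

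In both cases, $p$, the number of values of $\mathbf Z$ and the reciprocals of the group probabilities are at most $3N^3=O(n^{\gamma/2})$. □

PROOF OF THEOREM 4.2. Let $\bar t=2H(\tau_U)$ and $\eta=e^{-3\bar t/2}$, and let $F_{\mathbf z}$ be the conditional distribution function of $\log T$. By (A2), every quantile in (1) lies in $[0,\bar t]$. On this interval the conditional survival functions of $\log T$ and $\log C$ are at least $\eta$, and $F_{\mathbf z}'\ge\eta/2$.

Let $\pi_{\mathbf z}$ and $\hat\pi_{\mathbf z}=n_{\mathbf z}/n$ be the probability and the frequency of the cell $\mathbf z$. Given estimates $\hat F_{\mathbf z}$ for the observed cells, select the candidate minimizing

$$\Psi_S=\int_{\tau_L}^{\tau_U}\min_{\mathbf b}\sum_{\mathbf z}\hat\pi_{\mathbf z}\int_0^{\mathbf z_S^T\mathbf b}\{\hat F_{\mathbf z}(t)-\tau\}\,dt\,d\tau, \tag{11}$$

where the fitted values in observed cells are constrained to $[0,\bar t]$. Let $\hat q_{\mathbf z}(\tau)$ be the fitted values of $\hat S$, and let $\delta_{\mathbf z}=\sup_{[0,\bar t]}|\hat F_{\mathbf z}-F_{\mathbf z}|$. The true quantiles are feasible for a correct candidate, so

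$$0\ge\int\sum_{\mathbf z}\hat\pi_{\mathbf z}\int_{q_{\mathbf z}}^{\hat q_{\mathbf z}}(\hat F_{\mathbf z}-\tau)\,dt\,d\tau\ge\int\sum_{\mathbf z}\hat\pi_{\mathbf z}\Big\{\frac\eta4(\hat q_{\mathbf z}-q_{\mathbf z})^2-\delta_{\mathbf z}|\hat q_{\mathbf z}-q_{\mathbf z}|\Big\}d\tau.$$

The loss defining $\operatorname{err}$ is at most 1. The Cauchy–Schwarz inequality therefore gives

$$\operatorname{err}(\hat S)\le\frac4\eta\Big(\sum_{\mathbf z}\hat\pi_{\mathbf z}\delta_{\mathbf z}^2\Big)^{1/2}+\sum_{\mathbf z}|\hat\pi_{\mathbf z}-\pi_{\mathbf z}|.$$

The last sum has expectation at most $\sqrt{K/n}$. It remains to choose estimates with $E\sum_{\mathbf z}\hat\pi_{\mathbf z}\delta_{\mathbf z}^2\le CK/n$.

We use the inequality of Bitouzé, Laurent and Massart (1999). For the Kaplan–Meier estimator $\hat F$ from $n$ i.i.d. independently censored observations with censoring survival function $G$, there is an absolute constant $C_0$ such that

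$$P\Big(\sqrt n\sup_tG(t)|\hat F(t)-F(t)|>x\Big)\le2.5\exp(-2x^2+C_0x),\qquad x>0.$$

For (a), let $\hat F_{\mathbf z}$ be the Kaplan–Meier estimator in cell $\mathbf z$. Conditionally on the covariates, $E\delta_{\mathbf z}^2\le C/n_{\mathbf z}$, which gives the required bound.

For (b), let $G$ be the common survival function of $\log C$, and let $\hat G$ be its pooled Kaplan–Meier estimator. Put

$$\xi_i=\frac{\Delta_i}{\hat G(X_i)\vee\eta},\qquad\hat F_{\mathbf z}(t)=\frac1{n_{\mathbf z}}\sum_{i:\mathbf Z_i=\mathbf z}\xi_i1\{X_i\le t\}.$$

The sum in (11) becomes $n^{-1}\sum_i\{\xi_i(\mathbf Z_{i,S}^T\mathbf b-X_i)_+-\tau\mathbf Z_{i,S}^T\mathbf b\}$, so $\Psi_S$ is a function of $D_S$.

Replacing $\hat G\vee\eta$ by $G$ changes $\hat F_{\mathbf z}$ on $[0,\bar t]$ by at most $\eta^{-2}\sup_{[0,\bar t]}|\hat G-G|$. This has second moment at most $C/n$, by the same inequality with the roles of $T$ and $C$ exchanged. After the replacement, integration by parts bounds the error by $2/\eta$ times the uniform error of the empirical subdistribution function of the uncensored observations in the cell. By the Dvoretzky–Kiefer–Wolfowitz inequality, that error has conditional second moment at most $C/n_{\mathbf z}$. □

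PROOF OF THEOREM 4.3. Almost surely the $X_i$ are distinct. Consider any fit with $\hat S(\lambda)\subseteq S^*$, and write $q_{il}=\mathbf Z_i^T\hat{\boldsymbol\beta}(\tau_l)$. For each $l$ there are at most $g$ distinct fitted values, so at most $g$ subjects have $X_i=q_{il}$.

*Step 1: monotonicity.* Restrict (2) to the intercept and $S^*$, and regard it as a function $Q_l$ of the vector $\mathbf q\in\mathbb R^g$ of group values. Then $Q_l(\mathbf q)=F(\mathbf q)-2\mathbf a_l^T\mathbf q$, where $\mathbf a_l$ is coordinatewise nondecreasing in $l$. The function $F$ is a sum of convex functions of single coordinates and nonnegative multiples of $|q_j-q_1|$, so it is submodular.

We follow the argument of Topkis (1978). If $\mathbf q$ and $\mathbf q'$ are the fitted vectors at $l<l'$, then

$$Q_l(\mathbf q\wedge\mathbf q')+Q_{l'}(\mathbf q\vee\mathbf q')\le Q_l(\mathbf q)+Q_{l'}(\mathbf q')-2(\mathbf a_{l'}-\mathbf a_l)^T(\mathbf q-\mathbf q')_+ .$$

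Thus $\mathbf q\wedge\mathbf q'$ also minimizes $Q_l$, and every convex summand of $Q_l$ is affine on the segment from $\mathbf q$ to $\mathbf q\wedge\mathbf q'$. This excludes $q_{il'}<X_i<q_{il}$. With $\ell_i=\min\{l:X_i<q_{il}\}$ and $\min\emptyset=\infty$, it follows that

$$1\{X_i<q_{il}\}\le1\{\ell_i\le l\}\le1\{X_i\le q_{il}\}. \tag{12}$$

*Step 2: the intercept determines the counts.* Since the intercept is not penalized,

$$\sum_i1\{X_i<q_{il}\}\le\sum_iA_i(\tau_l)\le\sum_i1\{X_i\le q_{il}\}.$$

Let $n_l=\#\{i:\ell_i>l\}$, $h_l=H(\tau_{l+1})-H(\tau_l)$ and $c_1=g\{1+H(\tau_U)\}$. The last display and (12) give

$$\Big|n_l-n(1-\tau_0)+\sum_{r<l}h_rn_r\Big|\le c_1.$$

By the discrete Gronwall inequality,

$$\Big|n_l-n(1-\tau_0)\prod_{r<l}(1-h_r)\Big|\le\frac{c_1}{1-\tau_U}. \tag{13}$$

For large $n$ every $h_r$ is at most $1/2$, and the product is then at least $(1-\tau_U)^2$.

*Step 3: the counts determine the deviance.* For $\tau_l\le\tau<\tau_{l+1}$, and with $\tau_\infty=\tau_U$, define

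$$M_\tau(\ell)=1\{\ell\le l\}-\tau_0-H(\tau\wedge\tau_\ell)+H(\tau_0).$$

By (12), $\sum_i|\hat M_i(\tau)-M_\tau(\ell_i)|\le c_1$. Both residuals lie in $[-H(\tau_U),1-\tau_0]$. On this interval, $\rho(x)=[-2\{x+\log(1-x)\}]^{1/2}$ is Lipschitz and bounded below by a positive multiple of $|x|$. Hence

$$n\hat r(\tau;\lambda)=\sum_i\rho\{M_\tau(\ell_i)\}+O(1).$$

Here and below the constants depend only on $g$, $\tau_0$ and $\tau_U$.

Since $M_\tau$ is monotone in $\ell$, the function $\rho\circ M_\tau$ has bounded variation, uniformly in $\tau$. Summation by parts and (13) show that the last sum differs by $O(1)$ between any two fits supported in $S^*$. Also, the $n_l$ subjects with $\ell_i>l$ have $M_\tau(\ell_i)\le-\tau_0$, so $\hat r$ is bounded away from zero for large $n$. Therefore

$$\sup_\tau|\log\hat r(\tau;\lambda)-\log\hat r(\tau;\lambda')|\le C/n.$$

If $\hat S(\lambda')\subsetneq\hat S(\lambda)$, then $\mathrm{GIC}(\lambda)-\mathrm{GIC}(\lambda')\ge\phi_n-C/n>0$ for large $n$. □

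## APPENDIX C: LEMMAS

LEMMA C.1. *Let $f$ be a balanced probability distribution on the edges of a directed graph with at most $N$ vertices. Suppose that each vertex has a loop whose mass is at least $N$ times the total mass of the edges that are not loops. Then there is a random sequence $(v_x)_{x\in\mathbb Z_N}$ such that, for every $x$, the pair $(v_{x+1},v_x)$ is distributed as the tail and head of an edge drawn from $f$.*

PROOF. We use the usual cycle decomposition of a flow. A nonzero, nonnegative balanced function is positive on some simple directed cycle. Subtracting its minimum along that cycle removes an edge from its support and preserves balance. The part of $f$ off the loops is thus a finite sum $\sum_rc_r1_{\Gamma_r}$ over cycles of length at most $N$, and $\sum_rc_r$ is at most the mass of that part. Taking cycles in a fixed order makes the decomposition measurable in $f$.

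Extend each $\Gamma_r$ to a closed walk of exactly $N$ steps by repeating a loop. This uses mass at most $N\sum_rc_r$ from any loop, which is available. Represent the remaining loop mass by constant walks of $N$ steps. Then $f$ is a nonnegative combination of the edge counts of closed walks of length $N$, with coefficients summing to $1/N$. Choose a walk with probability $N$ times its coefficient, choose a uniform starting position, and read the walk backward. □

LEMMA C.2. *Let $N\ge2$, and let $\varphi$ map $\mathbb Z_N^R$ into a totally ordered set. At most $(N-1)^R$ points $\mathbf x$ satisfy* (9).

PROOF. This is the rank argument credited in Section 1. Let $U$ be the $N\times N$ cyclic shift matrix. The matrix $(I-U)^{\otimes R}$ has rank $(N-1)^R$ and unit diagonal. Its $(\mathbf x,\mathbf x')$ entry vanishes unless $\mathbf x'-\mathbf x\in\{0,1\}^R$. Order the points satisfying (9) by their values of $\varphi$. The corresponding principal submatrix is triangular with unit diagonal, so its size is at most the rank. □
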